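# An Exact Discrepancy Principle for Poisson Data and the Photon Requirement of Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Images with $n$ pixels and Poisson noise are often restored by minimizing a seminorm under the constraint that the I-divergence from the data is at most $n/2$. This bound is justified only for large counts. We ask how many photons a discrepancy principle needs.

We construct an explicit convex modification of the I-divergence whose expectation at the true image is exactly $n/2$ for all intensities, and we prove a finite-sample error bound for the resulting constrained model. We then consider anisotropic total variation denoising of bounded images of bounded variation with a budget of $N=n^a$ photons, $\frac12<a<1$. Here the new model attains the relative $\ell_1$-error $O(n^{(1-2a)/4})$ without any knowledge of the image.

Two worst-case lower bounds, proved on square grids whose side length is a power of two, complete the picture. The I-divergence constrained model is inconsistent for every bound computed from the histogram of the counts. Moreover, no convex pixelwise data term improves our rate, even if its parameter is chosen by an oracle.

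## 1 Introduction

Morozov's discrepancy principle selects the most regular image which explains the data up to the noise level. For counts $b\in\mathbb N_0^n$ with independent Poisson entries and mean $s=Hx$, it leads to the model

$$\operatorname*{argmin}_{y\ge0}\{\|Ly\|\quad\text{subject to}\quad D(b,Hy)\le\tau\},\tag{1}$$

where $D$ is the I-divergence. Teuber, Steidl and Chan [11] analyzed (1), related it to the penalized problem and solved it by primal-dual methods. Their reason for preferring (1) is that $\tau$ can be obtained from the noise statistics. For multiplicative Gamma noise they found an exact formula for the expected discrepancy, which can be estimated from the sum of the data. For Poisson noise they used $\tau=n/2$. This value goes back to Zanella et al. [15] and Bertero et al. [1] and rests on an expansion for large intensities.

The failure of $n/2$ at low counts is well documented, and several remedies exist. Carlavan and Blanc-Féraud [4] replace $n$ by the number of nonzero counts. The nearly exact principle of Bevilacqua et al. [2] evaluates a Monte Carlo fit of the expected discrepancy at the reconstruction; its equation can have several solutions, see [3]. Other rules use the whiteness of the residual [3] or a bootstrap [9]. On the theoretical side, Werner and Hohage [13] proved rates for a shifted I-divergence as the exposure time grows. For Gaussian noise, Chatterjee and Goswami [5] proved risk bounds for a tuning-free constrained total variation (TV) denoiser. We know of no result which determines how many photons a discrepancy principle needs in relation to the number of pixels.

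In this paper we show that it is the data term which should be corrected. With the harmonic numbers $h_k=\sum_{j=1}^k\frac1j$, $h_0=0$, and $\operatorname{Ein}(t)=\int_0^t\frac{1-e^{-u}}u\,du$, we set

$$\Phi(k,t):=k\big(h_k-1-\operatorname{Ein}(t)\big)+t-1+e^{-t},\qquad \Phi(b,t):=\sum_{i=1}^n\Phi(b_i,t_i).\tag{2}$$

This function is strictly convex in $t$ and is close to $D(b,t)-n/2$ for large counts and intensities. Its expectation is zero at $t=s$ and positive at every other $t\ge0$. We propose the model

$$\operatorname*{argmin}_{y\ge0}\big\{\|Ly\|\quad\text{subject to}\quad\Phi(b,Hy)\le z\sqrt{m(b)}+z^2\big\},\tag{3}$$

where $m(b)$ is the number of pixels with at least two photons. The number $z\ge1$ only fixes a confidence level.

To compare the models we consider denoising, $H=I$, with the anisotropic TV seminorm on the class

$$\mathcal X_N:=\{x\in\mathbb R^n:\ 0\le x_i\le N/n,\ \ TV(x)\le N/\sqrt n\}.$$

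It corresponds to scenes on the unit square with values and variation at most one, observed with a budget of $N$ photons. We prove the following worst-case bounds for $\|\hat x-x\|_1/N$. The upper bounds hold with any prescribed probability below one for large $n$, and the lower bounds with probability at least $\frac13$ for $\sqrt n$ a large power of two.

| Model | $N=n^a$, $\frac12<a<1$ | $N=n$ |
|---|---|---|
| (1), with $\tau$ any function of the histogram of $b$ | $\ge c$ | $\ge c(\log n)^{-6}$ |
| (3) | $\le Cn^{(1-2a)/4}$ | $\le Cn^{-1/4}\log n$ |
| any convex pixelwise data term, any parameter | $\ge cn^{(1-2a)/4}$ | $\ge cn^{-1/4}$ |

The first row covers the rules in [1, 4, 11, 15]. The last row covers every parameter choice for the penalized TV model with I-divergence, including [2, 3, 9]. Thus (1) with a histogram rule needs $n^{1-o(1)}$ photons. For (3) it suffices that $N/\sqrt n\to\infty$, and this condition is necessary for every model in the last row.

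Several ingredients come from elsewhere. The expectation of $Bh_B$ for a Poisson variable $B$ is equivalent to a formula of Grassberger [6, (21)], who used it to reduce the bias of entropy estimates. We absorb the remaining bias into the dependence on $t$, in a way which keeps convexity. Our noise estimate builds on Hütter and Rigollet [7]. The moment matching in Theorem 5.1 follows an idea from lower bounds for entropy estimation [12, 14], and Proposition 5.3 uses Paninski's argument for uniformity testing [10].

Section 2 fixes the notation. Section 3 studies $\Phi$ and the projection onto its level sets. Section 4 contains the error bounds and Section 5 the lower bounds. Section 6 concludes, and the Appendix supplies two auxiliary proofs.

## 2 Notation and Basic Relations

Images live on a $q\times q$ grid with $n=q^2\ge4$. We write $\nabla$ for the edge-vertex incidence matrix of the grid, $TV(y):=\|\nabla y\|_1$, and $1_n$ for the vector of ones. The notation $b\sim\operatorname{Poi}(s)$ means that the $b_i$ are independent Poisson variables with means $s_i\ge0$. The I-divergence is

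$$D(b,t):=\sum_i\Big(b_i\log\frac{b_i}{t_i}-b_i+t_i\Big).$$

Here the logarithmic term is zero if $b_i=0$, and $D(b,t):=+\infty$ if $t_i<0$ or $t_i=0<b_i$ for some $i$. Further, we set

$$w(t):=\operatorname{Ein}'(t)=\frac{1-e^{-t}}t=\int_0^1e^{-ut}\,du .$$

From $e^{-t}\le1/(1+t)$ and $w(t)\le\min\{1,1/t\}$ we get

$$\frac1{1+t}\le w(t)\le\frac2{1+t},\qquad t\ge0.\tag{4}$$

Let $u_e$ be the column of the pseudoinverse $\nabla^\dagger$ which belongs to the edge $e$, and let $\|\xi\|_G:=\max_e|\langle u_e,\xi\rangle|$. Since $\nabla^\dagger\nabla=I-\frac1n1_n1_n^{\mathrm T}$, all $\xi,g\in\mathbb R^n$ satisfy

$$\langle\xi,g\rangle\le\|\xi\|_G\,TV(g)+\tfrac1n|\langle1_n,\xi\rangle|\,|\langle1_n,g\rangle|.\tag{5}$$

The next lemma is proved in the Appendix.

**Lemma 2.1.** *Let $b\sim\operatorname{Poi}(s)$ and $\xi_i=\omega_i(b_i-s_i)$, with deterministic weights satisfying $0\le\omega_i\le1$ and $\omega_i^2s_i\le1$. With probability at least $1-1/n$,*

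$$\|\xi\|_G\le M,\qquad\|\xi\|_\infty\le\frac M4,\qquad s_i-b_i\le\frac{1+s_i}4\ \text{ whenever }1+s_i>M.\tag{6}$$

*Here $M\ge3$ can be chosen as follows:*

i) *$M=C\log n$ with an absolute constant $C$, for arbitrary $s$;*

ii) *$M=M(c)$ independent of $n$, if $\max_is_i\le n^{-c}$ with $c>0$.*

## 3 An Exactly Centered Convex Data Term

### 3.1 Mean and Variance

For $s,t\ge0$ let $d(s,t):=\int_s^t(u-s)w(u)\,du$. For vectors we sum over the components. By (4),

$$D(1+s,1+t)\le d(s,t)\le2D(1+s,1+t).\tag{7}$$

**Theorem 3.1.** *Let $k\in\mathbb N_0$ and let $B$ be a Poisson variable with mean $s\ge0$.*

i) *$\Phi(k,\cdot)$ is smooth and strictly convex on $\mathbb R$, with derivative $(t-k)w(t)$.*

ii) *$\mathbb E\,\Phi(B,t)=d(s,t)$ for all $t\ge0$. In particular, $\mathbb E\,\Phi(B,s)=0$.*

iii) *$\operatorname{Var}\Phi(B,s)\le\mathbb P(B\ge2)$.*

iv) *For $k\ge1$ and $t>0$,*
$$\Big|\Phi(k,t)-D(k,t)+\frac12\Big|\le\frac1{12k}+\Big(1+\frac kt\Big)e^{-t}.$$

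**Proof.** i) The first derivative is $1-e^{-t}-kw(t)=(t-k)w(t)$. The second is $e^{-t}-kw'(t)>0$.

ii) Let $\Delta g(k):=g(k+1)-g(k)$. For $g$ of polynomial growth we have $\frac{d}{ds}\mathbb Eg(B)=\mathbb E\Delta g(B)$ and $\mathbb E(Bg(B))=s\,\mathbb Eg(B+1)$. Since $\mathbb E\frac1{B+1}=w(s)$, it follows that

$$\mathbb Eh_B=\operatorname{Ein}(s),\qquad\mathbb E(Bh_B)=s\operatorname{Ein}(s)+1-e^{-s}.$$

Hence $\mathbb E\Phi(B,s)=0$. Integrating the derivative in i) gives

$$\Phi(k,t)-\Phi(k,s)=d(s,t)-(k-s)\int_s^tw(u)\,du,\tag{8}$$

and ii) follows by taking expectations.

iii) Parseval's identity for the Charlier polynomials states that

$$\mathbb Eg(B)^2=\sum_{j\ge0}\frac{s^j}{j!}\big(\mathbb E\Delta^jg(B)\big)^2$$

for $g$ of polynomial growth, see [8, Chapter 18]. For $g=\Phi(\cdot,s)$ we have $\Delta g(k)=h_k-\operatorname{Ein}(s)$ and $\Delta^2g(k)=1/(k+1)$. So the terms $j=0,1$ vanish. Using $j!\ge2(j-2)!$ and then Parseval's identity for $\Delta^2g$, we obtain

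$$\mathbb Eg(B)^2\le\frac{s^2}2\,\mathbb E\frac1{(B+1)^2}=\sum_{j\ge2}\frac j{2(j-1)}\,\mathbb P(B=j)\le\mathbb P(B\ge2).$$

iv) We have $\operatorname{Ein}(t)=\log t+\gamma+E_1(t)$, where $\gamma$ is Euler's constant and $0<E_1(t)<e^{-t}/t$. Therefore

$$\Phi(k,t)-D(k,t)+\tfrac12=k(h_k-\log k-\gamma)-\tfrac12-kE_1(t)+e^{-t}.$$

It remains to use the classical bounds $\frac1{2k}-\frac1{12k^2}<h_k-\log k-\gamma<\frac1{2k}$. $\square$

**Corollary 3.2.** *Let $b\sim\operatorname{Poi}(s)$, $v:=\mathbb E\,m(b)$ and $\tau:=z\sqrt{m(b)}+z^2$. With probability at least $1-2/z^2$,*

$$|\Phi(b,s)|\le\tau\le z\sqrt v+2z^2.\tag{9}$$

**Proof.** Both $\Phi(b,s)$ and $m(b)$ have variance at most $v$. By Chebyshev's inequality, $|\Phi(b,s)|\le z\sqrt v$ and $|m(b)-v|\le z\sqrt v$ hold with the stated probability. The second inequality implies $|\sqrt{m(b)}-\sqrt v|\le z$. $\square$

**Remark.** There are two more obvious ways of centering a data term.

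- One can subtract from $D(k,t)$ its expected value $\delta(t)$ at intensity $t$, in the spirit of [2]. The resulting mean is $D(s,t)+\delta(s)-\delta(t)$. It takes negative values on one side of $s$ whenever $\delta'(s)\ne0$, so the true intensity does not minimize it.
- The quadratic term $(k-t)^2-k$ is convex and centered. However, its variance $2s^2$ is unbounded, and it does not approximate the I-divergence.

For $k\le2$ and $t\to0$, the function $\Phi$ agrees to leading order with half of this quadratic term.

### 3.2 Least Squares Problems with $\Phi$-Constraints

The algorithms in [4, 11] access the constraint only through the orthogonal projection onto it. By [11, Lemma 2.2], this projection is governed by a decreasing convex discrepancy function. The same is true for $\Phi$, now with zero counts allowed. The proof is in the Appendix.

**Lemma 3.3.** *Let $b\in\mathbb N_0^n$, $y\in\mathbb R^n$ and $\Phi(b,y)>\tau>0$. For $\lambda\ge0$ let $t(\lambda)$ minimize $\frac12\|t-y\|_2^2+\lambda\Phi(b,t)$ over $\mathbb R^n$. Then $f(\lambda):=\Phi(b,t(\lambda))$ is strictly decreasing and convex. The equation $f(\lambda)=\tau$ has a unique solution $\hat\lambda$, and $t(\hat\lambda)$ is the projection of $y$ onto $\{t:\Phi(b,t)\le\tau\}$.*

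In particular, Newton's method started at $0$ converges monotonically to $\hat\lambda$. The price of the modification is that each component of $t(\lambda)$ now solves a scalar monotone equation, whereas for $D$ it has a closed form.

## 4 Error Bounds for Seminorm Minimization with $\Phi$-Constraints

In this section $H\in\mathbb R^{n,n}$ has nonnegative entries and no zero column, so that the feasible set of (3) is compact. We assume that

$$TV(Hy)\le\kappa\|Ly\|\qquad\text{for all }y\ge0.\tag{10}$$

For $H=I$ this holds with $\kappa=1$ for the anisotropic and $\kappa=\sqrt2$ for the isotropic TV seminorm. The same constants work for a blur with reflecting boundary conditions whose kernel is nonnegative, has mass one and is symmetric in each coordinate.

The following theorem needs neither an upper nor a positive lower bound on the intensities.

**Theorem 4.1.** *Assume (10). Let $x\ge0$, $s=Hx$, $b\sim\operatorname{Poi}(s)$ and $v=\mathbb E\,m(b)$, and let $M$ be as in Lemma 2.1. With probability at least $1-3/z^2-1/n$, the image $x$ is feasible for (3) and every solution $\hat x$ of (3) satisfies*

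$$D(1_n+Hx,\,1_n+H\hat x)\le8z\sqrt v+22Mz^2+\frac{16\kappa M^2\|Lx\|}{\sqrt{1+\min_is_i}} .$$

**Proof.** Put $\sigma_i:=1+s_i$, $\sigma_0:=\min_i\sigma_i$ and $\xi_i:=(b_i-s_i)/\sqrt{\sigma_i}$. The variance of $\langle1_n,\xi\rangle$ is at most $n$. Hence (6), (9) and $|\langle1_n,\xi\rangle|\le z\sqrt n$ hold simultaneously with the stated probability. We work on this event.

By (9) the image $x$ is feasible, so $\|L\hat x\|\le\|Lx\|$. For $t:=H\hat x$, relations (8) and (9) give

$$d(s,t)\le2\tau+\sum_i(b_i-s_i)\int_{s_i}^{t_i}w(u)\,du.\tag{11}$$

Let $\bar t_i$ be the point of the interval $[\sigma_i/M-1,\ M\sigma_i-1]$ nearest to $t_i$. This interval contains $s_i$, so $\bar t_i$ lies between $s_i$ and $t_i$. We split each integral at $\bar t_i$.

1\. *The outer part.* If $t_i>\bar t_i$, then by (6) all $u\ge\bar t_i$ satisfy

$$u-s_i\ge(M-1)\sigma_i\ge2(b_i-s_i).$$

If $t_i<\bar t_i$, then $\sigma_i>M$ because $t_i\ge0$. By (6), all $u\le\bar t_i$ then satisfy $s_i-u\ge\sigma_i/2\ge2(s_i-b_i)$. In every case,

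$$(b_i-s_i)\int_{\bar t_i}^{t_i}w(u)\,du\le\frac12\int_{\bar t_i}^{t_i}(u-s_i)w(u)\,du\le\frac12d(s_i,t_i).\tag{12}$$

2\. *The inner part.* The rest of the sum in (11) equals $\langle\xi,g\rangle$, where

$$g_i=\Gamma(s_i,t_i):=\sqrt{\sigma_i}\int_{s_i}^{\bar t_i}w(u)\,du .$$

In this step we drop the index $i$. By (4) we have $w\le2M/\sigma$ between $s$ and $\bar t$. Thus

$$\Gamma(s,t)^2=2\sigma\int_s^{\bar t}w(u)\int_s^uw(u')\,du'\,du\le4M\,d(s,\bar t)\le4M\,d(s,t).\tag{13}$$

The function $\Gamma$ is continuous and piecewise smooth, and $|\partial_t\Gamma|\le2M/\sqrt\sigma$. Further, $|\int_s^{\bar t}w|\le2\log M$ by (4), and $\partial_s\bar t$ equals $0$ or $(1+\bar t)/\sigma$. Since $M\ge3$, it follows that

$$|\partial_s\Gamma|\le\frac{\log M}{\sqrt\sigma}+\sqrt\sigma\Big(\frac2\sigma+\frac2\sigma\Big)\le\frac{2M}{\sqrt\sigma}.$$

3\. *Conclusion.* On the convex set $[\sigma_0-1,\infty)\times[0,\infty)$, both partial derivatives of $\Gamma$ are bounded by $2M/\sqrt{\sigma_0}$. Applying this on every edge and using (10), we get

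$$TV(g)\le\frac{2M}{\sqrt{\sigma_0}}\big(TV(s)+TV(t)\big)\le\frac{4\kappa M\|Lx\|}{\sqrt{\sigma_0}}.$$

Now (5), (6) and (13) yield

$$\langle\xi,g\rangle\le M\,TV(g)+z\|g\|_2\le\frac{4\kappa M^2\|Lx\|}{\sqrt{\sigma_0}}+\frac14d(s,t)+4Mz^2 .$$

Inserting this and (12) into (11), we obtain

$$d(s,t)\le8\tau+16Mz^2+16\kappa M^2\|Lx\|/\sqrt{\sigma_0}.$$

The assertion follows from (7), (9) and $M\ge3$. $\square$

**Corollary 4.2.** *Let $H=I$, $\|L\cdot\|=TV$, $N\ge\sqrt n$ and $x\in\mathcal X_N$. With probability at least $1-3/z^2-1/n$, problem (3) has a solution and every solution satisfies*

$$\frac{\|\hat x-x\|_1}N\le Cz^2\log n\,\Big(\frac{\sqrt n}{\min\{N,n\}}\Big)^{1/2}$$

*with an absolute constant $C$. If $N\le n^{1-c}$ with $c>0$, then $C\log n$ can be replaced by a constant depending only on $c$.*

**Proof.** Let $\rho:=N/\sqrt n\ge1$. Then $TV(x)\le\rho$ and $v\le\sum_ix_i^2/2\le\rho^2$. By Theorem 4.1,

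$$\mathcal D:=D(1_n+x,1_n+\hat x)\le46M^2z^2\rho .$$

The $i$th summand of $\mathcal D$ is at least $\frac12(\hat x_i-x_i)^2/(1+x_i+|\hat x_i-x_i|)$. The Cauchy–Schwarz inequality therefore gives

$$\|\hat x-x\|_1^2\le2\mathcal D\,(n+N+\|\hat x-x\|_1).$$

Hence $\|\hat x-x\|_1\le2\sqrt{\mathcal D\max\{N,n\}}+2\mathcal D$, and so

$$\frac{\|\hat x-x\|_1}N\le14Mz\Big(\frac{\sqrt n}{\min\{N,n\}}\Big)^{1/2}+\frac{92M^2z^2}{\sqrt n}.$$

Finally, $n^{-1/4}\le(\sqrt n/\min\{N,n\})^{1/2}$, and $Mn^{-1/4}$ is bounded in both cases of Lemma 2.1. $\square$

Using the second bound for $N\le n^{3/4}$ and the first otherwise, we see that the error bound tends to zero whenever $N/\sqrt n\to\infty$.

## 5 Lower Bounds on the Number of Photons

Throughout this section $H=I$, $b\sim\operatorname{Poi}(x)$, and $q$ is a power of two.

We need one observation. Let $x$ be constant on each of two disjoint vertical stripes $U,U'$ of width $\ell$, with values differing by $R$. Join every pixel of $U$ along its row to the corresponding pixel of $U'$. Each edge is used at most $\ell$ times. For every $y$, the horizontal edges between the outer sides of the two stripes therefore contribute at least

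$$qR-\frac1\ell\sum_{i\in U\cup U'}|y_i-x_i|\tag{14}$$

to $TV(y)$.

### 5.1 I-Divergence Constraints

We call $\tau:\mathbb N_0^n\to[0,\infty)$ a *histogram rule* if it is invariant under permutations of the pixels. It may depend on $n$ and $N$ in any way.

**Theorem 5.1.** *Let $0<a\le1$ and $N=n^a$. There is $c_a>0$ such that the following holds for all sufficiently large $n$. For every histogram rule $\tau$ there exists $x\in\mathcal X_N$ such that, with probability at least $\frac13$, every minimizer $\hat x$ of $TV$ subject to $D(b,\cdot)\le\tau(b)$ satisfies*

$$\frac{\|\hat x-x\|_1}N\ge\begin{cases}c_a&\text{if }a<1,\\ c_1(\log n)^{-6}&\text{if }a=1.\end{cases}$$

**Proof.** We construct two images whose counts have nearly the same histogram distribution but which require different bounds. Then we show that a wrong bound in either direction spoils the reconstruction.

Let $K$ be the smallest power of two with $K\ge\max\{4,2/(1-a)\}$ if $a<1$, and with $K\ge2\log n$ if $a=1$. For large $n$ we have $4\le K\le q$. Put

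$$\Lambda:=\frac N{20},\quad\nu:=\frac\Lambda n,\quad\varepsilon:=\frac1{2K^3},\quad r:=1-\frac1K,\quad F(\theta):=1+r^2-2r\cos\theta .$$

For $j\in\{0,1\}$ let $A_j$ denote the average over the $K$ nodes $\theta=(2l+j)\pi/K$, $l=1,\dots,K$. For integers $p$,

$$A_j(\cos p\theta)=\begin{cases}(-1)^{jp/K}&\text{if }K\text{ divides }p,\\0&\text{otherwise.}\end{cases}\tag{15}$$

Let $x^j$ consist of $K$ vertical stripes of equal width which carry the values of $\nu F$ at these nodes in increasing order. Then

$$\nu/K^2\le x^j_i\le4\nu,\qquad\langle1_n,x^j\rangle=(1+r^2)\Lambda\le2\Lambda .$$

The difference $R_j$ between the largest and smallest value is at least $4\nu r\cos(\pi/K)\ge2\nu$. Moreover, $TV(x^j)=qR_j\le4q\nu$, so $x^j\in\mathcal X_N$. Let $b^j\sim\operatorname{Poi}(x^j)$.

1\. *The histograms can be made equal.* Divide the pixels into $n/K$ groups, each containing one pixel of every stripe. The total count of a group is Poisson with a mean $\mu\le2K\nu$ that does not depend on $j$.

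The probability that a group shows a given multiset of counts with sum $p$ is $e^{-\mu}$ times a symmetric polynomial of degree $p$ in the $K$ intensities. By (15), the power sums of the intensities of degree less than $K$ do not depend on $j$. So for $p<K$ this probability does not depend on $j$ either. The probability of a sum $p\ge K$ is at most

$$\frac{(2K\nu)^K}{K!}\le(2e\nu)^K\le\Big(\frac N{en}\Big)^K\le n^{-2}.$$

Coupling the groups independently, we can arrange that, with probability at least $1-1/n$, the vector $b^1$ is a permutation of $b^0$ and all counts are less than $K$.

2\. *The true discrepancies differ.* We have

$$D(b^j,x^j)=\sum_i\Big(b^j_i\log\frac{b_i^j}\nu-b^j_i\Big)+(1+r^2)\Lambda-\Big\langle b^j,\log\frac{x^j}\nu\Big\rangle .$$

The first sum is permutation invariant. The inner product has mean $\Lambda A_j(F\log F)$ and variance $\Lambda A_j(F\log^2F)\le8\Lambda$.

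From $\log F=-2\sum_{p\ge1}r^p\cos(p\theta)/p$ we find that, for $p\ge2$, the coefficient of $\cos p\theta$ in $F\log F$ is

$$2r^p\Big(\frac1{p(p-1)}-\frac{r^2}{p(p+1)}\Big)\ge\frac{4r^p}{p^3}.$$

By (15) and $r^K\ge\frac14$,

$$A_0(F\log F)-A_1(F\log F)\ge8r^K/K^3\ge4\varepsilon .$$

Since $\varepsilon\sqrt\Lambda\to\infty$, Step 1 and Chebyshev's inequality show that, with probability $1-o(1)$,

$$\tau(b^0)=\tau(b^1)\qquad\text{and}\qquad D(b^1,x^1)-D(b^0,x^0)\ge2\varepsilon\Lambda .$$

Consequently, for one of the two images $x=x^j$,

$$|\tau(b)-D(b,x)|\ge\varepsilon\Lambda\tag{16}$$

holds with probability at least $\frac12-o(1)$. The $o(1)$ terms do not depend on the rule $\tau$.

Fix this $x$ and put $\xi_i:=\frac\nu{K^2x_i}(b_i-x_i)$. Discarding a further event of probability $o(1)$, we may assume that

$$\max_ib_i<K,\quad|\langle1_n,b-x\rangle|\le\Lambda^{2/3},\quad|\langle1_n,\xi\rangle|\le\Lambda^{2/3},\quad\langle1_n,b\rangle\le3\Lambda .$$

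For $a<1$ we may also assume $\|\xi\|_G\le M:=M(1-a)$ by Lemma 2.1 ii). It remains to bound $\mathcal E:=\|\hat x-x\|_1$ from below under (16).

3\. *The bound is too large.* Let $\tau(b)\ge D(b,x)+\varepsilon\Lambda$ and $\eta:=\varepsilon/6$. Then

$$D(b,(1-\eta)x)-D(b,x)\le-\log(1-\eta)\langle1_n,b\rangle\le\varepsilon\Lambda .$$

So $(1-\eta)x$ is feasible, and $TV(\hat x)\le(1-\eta)qR_j$. On the other hand, (14) for the first and last stripe gives $TV(\hat x)\ge qR_j-K\mathcal E/q$. Hence

$$\mathcal E\ge\eta nR_j/K\ge\Lambda/(6K^4).$$

4\. *The bound is too small.* Let $\tau(b)\le D(b,x)-\varepsilon\Lambda$. By convexity,

$$\varepsilon\Lambda\le D(b,x)-D(b,\hat x)\le\Big\langle\frac bx-1_n,\ \hat x-x\Big\rangle=\frac{K^2}\nu\langle\xi,\hat x-x\rangle.\tag{17}$$

If $a=1$, then $\nu=\frac1{20}$ and $\|\xi\|_\infty\le K$. Thus $\mathcal E\ge\Lambda/(40K^6)$, and with $K\le4\log n$ this settles the case $a=1$.

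Now let $a<1$, so that $K$, $\varepsilon$ and $M$ are constants. We may assume $\mathcal E\le\Lambda/(4K^2)$, since otherwise there is nothing to prove. Then $\hat x$ has at most $n/4$ zero entries. The set $S:=\{i:b_i>0\}$ has at most $3\Lambda\le n/4$ elements. Hence $Z:=\{i:b_i=0<\hat x_i\}$ has at least $n/2$ elements.

In particular $\hat x\ne b$, so $\tau(b)>0$ and Slater's condition holds. Therefore $\hat x$ minimizes $TV+\lambda D(b,\cdot)$ over the domain of $D(b,\cdot)$ for some $\lambda\ge0$. Differentiating along the ray through $\hat x$ gives the identity of [11, Lemma 3.3], here with zero counts allowed:

$$TV(\hat x)=\lambda\langle1_n,b-\hat x\rangle\le\lambda(\mathcal E+\Lambda^{2/3}).$$

To bound $\lambda$, note that $\hat x>0$ on $S$. For small $\delta>0$ we therefore have

$$\hat x-\delta1_Z=(\hat x-\delta1_n)_++\delta1_S ,$$

where $1_Z$ and $1_S$ are indicator vectors. This perturbation raises $TV$ by at most $4\delta|S|$ and lowers $D(b,\cdot)$ by $\delta|Z|$. So $\lambda\le4|S|/|Z|\le24\nu$.

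We apply (5) to $\langle\xi,\hat x\rangle$ in (17), and use $\langle1_n,\hat x\rangle\le3\Lambda$ and $\frac{K^2}\nu\langle\xi,x\rangle=\langle1_n,b-x\rangle$. This gives

$$\varepsilon\Lambda\le24K^2M(\mathcal E+\Lambda^{2/3})+(3K^2+1)\Lambda^{2/3}.$$

Hence $\mathcal E\ge\varepsilon\Lambda/(48K^2M)$ for large $n$. $\square$

### 5.2 Arbitrary Pixelwise Data Terms

We call $\hat x$ a *convex pixelwise TV reconstruction* of $b$ if it minimizes $TV$ over a set

$$\Big\{y\ge0:\ \sum_i\Psi(b_i,y_i)\le\tau\Big\},$$

where $\tau\in\mathbb R$ and the functions $\Psi(k,\cdot):[0,\infty)\to\mathbb R\cup\{+\infty\}$ are convex. Both $\Psi$ and $\tau$ may depend on the data and on the true image. Minimizers of the corresponding penalized problems are included.

**Theorem 5.2.** *Let $q\ge64$ and $0<N\le n$. There exists $x\in\mathcal X_N$ such that, with probability at least $\frac12$, every convex pixelwise TV reconstruction of $b$ satisfies*

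$$\frac{\|\hat x-x\|_1}N\ge\frac1{32}\min\Big\{1,\frac{\sqrt n}N\Big\}^{1/2}.$$

**Proof.** Let $J$ be the smallest power of two with $J\ge4\max\{1,N/q\}^{1/2}$. Then $J\le8\max\{1,N/q\}^{1/2}\le q$. Let $x$ consist of $J$ vertical stripes of equal width with alternating values $0$ and $R:=N/(nJ)$. Then $x\in\mathcal X_N$ and $\langle1_n,x\rangle=N/(2J)$. By Markov's inequality, $S:=\{i:b_i>0\}$ has at most $N/J$ elements with probability at least $\frac12$. Let $Z$ be the complement of $S$.

Put $y:=\min\{\hat x,R\}$ componentwise. Let $y'$ arise from $y$ by replacing its entries on $Z$ by their mean $\bar y$, and set $\tilde x:=\hat x-y+y'\ge0$.

We claim that $\tilde x$ is feasible. On $S$ it agrees with $\hat x$. Order $Z$ so that $\hat x$ is nonincreasing. Then $y$ and $\tilde x$ are nonincreasing in this order as well. The partial sums of $\hat x_i-\tilde x_i=y_i-\bar y$ are therefore nonnegative, and the total sum is zero. So $\hat x$ majorizes $\tilde x$ on $Z$, and Karamata's inequality gives

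$$\sum_{i\in Z}\Psi(0,\tilde x_i)\le\sum_{i\in Z}\Psi(0,\hat x_i).$$

Both $y_i$ and $\hat x_i-y_i$ are nondecreasing functions of $\hat x_i$. With the minimality of $\hat x$ this gives

$$TV(\hat x-y)+TV(y)=TV(\hat x)\le TV(\tilde x)\le TV(\hat x-y)+TV(y').$$

The vector $y'$ has values in $[0,R]$ and is constant outside $S$. Since $J^2\ge16N/q$, we conclude that

$$TV(y)\le TV(y')\le4|S|R\le JqR/4 .$$

Applying (14) to $J/2$ disjoint pairs of adjacent stripes gives $TV(y)\ge JqR/2-(J/q)\|y-x\|_1$. Therefore

$$\|\hat x-x\|_1\ge\|y-x\|_1\ge nR/4=N/(4J).\qquad\square$$

This obstruction comes from the geometry of TV. For principles which keep the true image feasible there is also a statistical obstruction of the same order. It requires neither TV nor convexity.

**Proposition 5.3.** *Let the null space of $L$ consist of the constant images. Let $C(b)\subseteq\mathbb R^n_{\ge0}$ be sets with $C(\pi b)=\pi C(b)$ for all pixel permutations $\pi$. Suppose that the flat image $x^0=\frac N{2n}1_n$ lies in $C(b)$ with probability at least $p>0$ when $b\sim\operatorname{Poi}(x^0)$. Then there exists $x\in\mathcal X_N$ such that, with probability at least $p/2$, every minimizer $\hat x$ of $\|L\cdot\|$ over $C(b)$ is constant and satisfies*

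$$\frac{\|\hat x-x\|_1}N\ge\frac{\sqrt p}2\min\Big\{1,\frac{\sqrt n}N\Big\}^{1/2}.$$

**Proof.** Let $\nu:=N/(2n)$ and $\varepsilon^2:=p\min\{1,\sqrt n/N\}$. Let $x$ equal $\nu(1+\varepsilon)$ on the left half of the grid and $\nu(1-\varepsilon)$ on the right half. Then $x\in\mathcal X_N$.

The event $A$ that $C(b)$ contains a constant image is permutation invariant. Pair the left pixels with the right pixels, and exchange the counts in each pair independently with probability $\frac12$. This does not change the probability of $A$.

With respect to $\operatorname{Poi}(\nu)$, the product of the likelihood ratios of $\operatorname{Poi}(\nu(1+\alpha))$ and $\operatorname{Poi}(\nu(1+\beta))$ has mean $e^{\nu\alpha\beta}$. So the $\chi^2$-divergence of the law of the exchanged counts from $\operatorname{Poi}(x^0)$ is

$$\cosh(2\nu\varepsilon^2)^{n/2}-1\le e^{n\nu^2\varepsilon^4}-1\le e^{p^2/4}-1\le p^2.$$

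The probabilities of $A$ under $x$ and under $x^0$ thus differ by at most $p/2$. On $A$ all minimizers are constant, and every constant image has $\ell_1$-distance at least $n\nu\varepsilon=N\varepsilon/2$ from $x$. $\square$

## 6 Summary and Conclusions

For anisotropic TV denoising on $\mathcal X_N$ with $N=n^a$, $\frac12<a<1$, no histogram rule makes the I-divergence constraint consistent. After the modification (2), a simple histogram rule attains the best worst-case rate available to any convex pixelwise data term with any parameter. The model remains convex and fits into the existing primal-dual algorithms.

The following points remain open:

- Theorems 5.1 and 5.2 are proved for anisotropic TV and $H=I$. At $N=n$, a factor $\log n$ separates Corollary 4.2 from Theorem 5.2.
- The lower bounds refer to a given pixel grid. They do not apply to data terms which pool neighboring counts, and Theorem 5.1 does not apply to rules for $\tau$ which use the positions of the photons.
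- For deblurring, Theorem 4.1 controls $H\hat x$. Rates for $\hat x$ itself require a stability estimate for $H$.
- We report no numerical experiments. Chebyshev's inequality is conservative, so the practical choice of $z$ needs to be examined.

## A Appendix: Proofs of the Auxiliary Lemmata

**Proof of Lemma 2.1.** By [7, Proposition 4] there is an absolute constant $C_0\ge1$ with $\|u_e\|_2^2\le C_0\log n$ for all edges $e$ of the grid.

We also have $\|u_e\|_\infty\le1$. Indeed, $\nabla^{\mathrm T}\nabla\nabla^\dagger=\nabla^{\mathrm T}$ shows that $u_e$ is discretely harmonic outside the two endpoints of $e$. So it attains its maximum and minimum at these endpoints. The difference of the two values is a diagonal entry of the orthogonal projector $\nabla\nabla^\dagger$ and is thus at most one. Since $u_e$ has mean zero, the bound follows.

Let $u$ be one of the at most $6n$ vectors which equal, up to sign, some $u_e$ or a unit coordinate vector. For $|y|\le1$ and $\theta>0$ we have $e^{\theta y}-1-\theta y\le y^2e^\theta$. With $\beta:=\max_i\omega_i^2s_i$, the moment generating function of the Poisson law gives

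$$\mathbb P\big(\langle u,\xi\rangle>M/4\big)\le\exp\big(C_0\beta e^\theta\log n-\theta M/4\big).$$

In case i) we take $\theta=1$. In case ii) we take $\theta=\frac c2\log n$, so that $\beta e^\theta\log n\le n^{-c/2}\log n\le1/c$. In both cases a sufficiently large $M$ of the stated form makes the right-hand side at most $1/(7n^2)$.

The last condition in (6) is void in case ii). In case i), the Chernoff bound $\mathbb P(s_i-b_i>y)\le e^{-y^2/(2s_i)}$ shows that it fails at a given pixel with probability at most $e^{-M/32}$. This is at most $1/(7n^2)$ if $C$ is large enough. A union bound completes the proof. $\square$

**Proof of Lemma 3.3.** Consider one component, and write $k=b_i$ and $\phi=\Phi(k,\cdot)$. Differentiating $t-y_i+\lambda\phi'(t)=0$ gives

$$\frac d{d\lambda}\phi(t)=-\frac{\phi'^2}{1+\lambda\phi''},\qquad\frac{d^2}{d\lambda^2}\phi(t)=\phi'^2\,\frac{3\phi''+\lambda(3\phi''^2-\phi'\phi''')}{(1+\lambda\phi'')^3}.$$

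For convexity it therefore suffices to show $\phi'\phi'''\le3\phi''^2$. With $\zeta:=e^{-t}$ and $w_j:=\int_0^1u^je^{-ut}\,du$ we have

$$\phi'=1-\zeta-kw_0,\qquad\phi''=\zeta+kw_1,\qquad\phi'''=-\zeta-kw_2 .$$

For $t\le0$ we have $w_0\le2w_1$ and $w_2\le w_1$, so $\phi'\phi'''\le2\phi''^2$.

Let $t>0$. Integration by parts gives $tw_1=w_0-\zeta$ and $tw_2=2w_1-\zeta$. Hence

$$t(2w_1^2-w_0w_2)=\zeta(w_0-2w_1)\ge0 .$$

Further,

$$\frac{w_1}\zeta=\frac{e^t-1-t}{t^2}\ge\frac12+\frac t6+\frac{t^2}{24}\ge\max\Big\{\frac12,\ t-4\Big\},$$

so that $w_0\zeta=tw_1\zeta+\zeta^2\le(t+2)w_1\zeta\le6w_1\zeta+w_1^2$. Since $k\le k^2$, we arrive at

$$\phi'\phi'''\le kw_0(\zeta+kw_2)\le6kw_1\zeta+3k^2w_1^2\le3\phi''^2 .$$

Finally, $\Phi(\cdot,k)$ is a convex sequence. Jensen's inequality and Theorem 3.1 ii) thus give $\Phi(k,k)\le0$. Hence $y\ne b$, which implies $t(\lambda)\ne b$ and $f'<0$. As $\lambda\to\infty$ we have $t(\lambda)\to b$, so $f$ decreases from $\Phi(b,y)>\tau$ to $\Phi(b,b)\le0$. The equation $f(\lambda)=\tau$ therefore has exactly one solution. There $t(\lambda)$ satisfies the optimality conditions of the projection problem. $\square$
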